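\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\G}{\mathcal G}
\newcommand{\prob}{\overset{P}{\longrightarrow}}

\title{\bf Sharp Sparsity Conditions for Valid Bayesian Inference in High-Dimensional Logistic Regression with a Binary Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the conditional log-odds ratio $\theta_0$ of a binary treatment in a logistic regression with $d$ nuisance covariates, $s$ of which affect the outcome and $t$ of which affect the treatment. Let $L=\log(d\vee n)$. Ojha and Narisetty (2024) gave a Bernstein--von Mises theorem for this problem when $s^2L=o(\sqrt n)$, and debiased frequentist intervals require $sL=o(\sqrt n)$. We find the necessary and sufficient condition, in the regime where both nuisance models can be estimated consistently and $d$ is polynomially larger than $s^2$. For a balanced treatment--outcome table it is
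\[
\{|\theta_0|\,s+\min(s,t)\}\,L=o(\sqrt n).
\]
For a general table the multiplier of $s$ is governed by the risk difference. The result covers rare outcomes, rare treatments and diverging effects. For example, a fixed nonzero effect on an outcome of prevalence $n^{-1/3}$ permits $sL=o(n^{2/3})$ when $tL=o(\sqrt n)$. One conditional posterior attains the oracle normal limit throughout this range, without knowledge of $s$ or $t$ and without eigenvalue or signal strength conditions. Outside the range it contracts at the minimax rate.
\end{abstract}

\noindent{\it Keywords:} Bernstein--von Mises theorem, conditional posterior, minimax rate, noncollapsibility, propensity score, rare events

\section{Introduction}

\subsection{A Motivating Example}

Suppose that a health registry is used to decide whether a drug raises the odds of an uncommon side effect. Prescriptions follow a short guideline, so a few recorded variables explain who is treated. The side effect, however, may depend weakly on a great many variables.

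The usual guarantees for an interval estimate of the adjusted odds ratio require the number of these variables to be small compared with $\sqrt n$. They take no advantage of the simple treatment assignment. We ask how complex the outcome model can be before valid inference at the usual precision becomes impossible.

\subsection{Problem Formulation}

Let $\Lambda(u)=1/(1+e^{-u})$. We observe $n$ independent copies of $(Y,X,Z)\in\{0,1\}^2\times\mathbb R^d$ with
\begin{equation}\label{model}
P(Y=1\mid X,Z)=\Lambda\{\theta_0X+g_0(Z)\},\qquad P(X=1\mid Z)=\Lambda\{m_0(Z)\}.
\end{equation}
In the sparse model, $g_0(Z)=Z^T\beta_0$ and $m_0(Z)=Z^T\gamma_0$, with at most $s$ and $t$ active coordinates. The intercept is always counted as active. Put $D=d\vee n$ and $L=\log D$. The whole law, including $\theta_0$, may change with $n$.

The $2\times2$ table of $(X,Y)$ need not be balanced. Write $p_x=P(X=x)$, $\bar\mu_x=P(Y=1\mid X=x)$, $v_x=\bar\mu_x(1-\bar\mu_x)$ and $N_x=np_xv_x$. The effective sample sizes for the three parameters are
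\[
N_\theta=N_0\wedge N_1,\qquad N_\beta=N_0\vee N_1,\qquad N_\gamma=np_0p_1 .
\]
Here $N_\theta$ has the order of the smallest expected cell count, and $N_\theta\le N_\gamma$.

\subsection{Connections to Causal Inference}

Let $\mu_x(Z)=\Lambda\{\theta_0x+g_0(Z)\}$, and define the largest conditional risk difference
\[
\Delta=\|\mu_1-\mu_0\|_\infty\le\min(1,|\theta_0|/4).
\]
Under ignorability, $\theta_0$ is a causal conditional log-odds ratio. If $g_0$ has bounded oscillation, $\Delta$ has the order of the absolute average treatment effect.

Incomplete adjustment for $Z$ distorts $\theta_0$ in two ways. Variables that affect both $X$ and $Y$ cause confounding. Variables that affect only $Y$ attenuate the odds ratio, even in a randomized trial. The second phenomenon, noncollapsibility, was analyzed by Gail, Wieand and Piantadosi (1984) and by Neuhaus and Jewell (1993). Its leading term is the omitted variance times the risk difference. Each phenomenon contributes one term to our minimax rate.

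\subsection{Literature Review}

Debiased intervals for a logistic coefficient were developed by van de Geer et al.\ (2014), Belloni, Chernozhukov and Wei (2016), Guo et al.\ (2021) and Cai, Guo and Ma (2023). These results require $s=o(\sqrt n/\log d)$ or a stronger condition. The lower bounds of Cai and Guo (2017) and Cai, Guo and Ma (2023) justify this order in the worst case. They do not track the effect size or the balance of the table. Rare events in fixed dimension were studied by Wang (2020).

Wu, Narisetty and Yang (2023) constructed conditional posteriors with frequentist validity in linear regression. Our starting point is Ojha and Narisetty (2024), hereafter ON, who treated a binary covariate in logistic regression through a variance-weighted projection. Their Theorem 1 gives a normal limit centered at an oracle estimator. It assumes $s^2L=o(\sqrt n)$, bounded $\theta_0$, contraction of the outcome posterior, and a propensity error of order $\sqrt{L/n}$. They remark that $sL=o(\sqrt n)$ suffices under an eigenvalue condition. Later Bayesian work includes posterior corrections in linear regression (Chen, Fang and Liu, 2025) and oracle limits for sparse generalized linear models under signal conditions (Li and Lu, 2026).

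Doubly robust estimators of the odds ratio model $P(X=1\mid Y=0,Z)$ (Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Tan, 2019). The logit of that probability is $m_0+\log\{(1-\mu_1)/(1-\mu_0)\}$, so it inherits the complexity of the outcome model when $\theta_0\ne0$. The sparse versions of Liu, Zhang and Zhou (2021) and Ghosh and Tan (2022) need both working models to have sparsity below $\sqrt n$. For testing $\theta_0=0$, Dukes, Avagyan and Vansteelandt (2020) need only consistency and $stL^2=o(n)$. Jin and Syrgkanis (2025) show that, given only black-box rates, a squared outcome error is in general unavoidable for functionals of generalized regressions.

Conditions involving only the simpler of two nuisance models are known for linear coefficients and average treatment effects. See Javanmard and Montanari (2018), Bradic, Wager and Zhu (2019), Wang and Shah (2024), Liu, Wang and Wang (2023), Gu et al.\ (2026) and Gu (2026). Those targets have no noncollapsibility term. Our calibration step builds on the last four papers, as explained in Section~\ref{sec:cal}.

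\subsection{Our Contributions}

The nuisance parameters cost
\begin{equation}\label{rate}
b_n=b_{1n}+b_{2n},\qquad b_{1n}=\Delta\,\frac{sL}{N_\beta},\qquad b_{2n}=\frac{(s\wedge t)L}{\sqrt{N_\beta N_\gamma}} .
\end{equation}
We construct a conditional posterior that contracts at the rate $N_\theta^{-1/2}+b_n$. It has the oracle limit of ON, in total variation, whenever
\begin{equation}\label{sharp}
\sqrt{N_\theta}\;b_n\longrightarrow0 .
\end{equation}
We also prove that no procedure improves this rate or weakens this condition. The following table gives special cases. In the first three rows $\theta_0$ is bounded.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Setting & Condition \eqref{sharp}\\
\hline
All four cells of constant probability & $(|\theta_0|s+s\wedge t)L=o(\sqrt n)$\\
Balanced arms, outcome prevalence $\rho\to0$ & $(\sqrt\rho\,|\theta_0|s+s\wedge t)L=o(\sqrt n)$\\
$v_0\asymp1$, treated fraction $p_1\to0$ & $(\sqrt{p_1}\,|\theta_0|s+s\wedge t)L=o(\sqrt n)$\\
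Balanced arms, $v_0\asymp1$, $|\theta_0|\to\infty$ & $e^{-|\theta_0|/2}sL=o(\sqrt n)$\\
\hline
\end{tabular}
\end{center}

Every row allows sparsity beyond $\sqrt n$. To our knowledge the rate \eqref{rate} is new even for a balanced table. We further show that the noncollapsibility error has a known sign, so one credible bound remains valid when that error is not negligible.

Section~\ref{sec:post} constructs the posterior, Section~\ref{sec:theory} states the results, and Section~\ref{sec:prior} gives the priors. Section~\ref{sec:concl} discusses limitations. The appendices contain the sampler and the proofs.

\section{Bayesian Conditional Posterior for Inference}\label{sec:post}

As in ON, a conditional posterior is a distribution for $\theta$ that is specified directly, given the data and draws of the nuisance parameters. The marginal posterior averages it over those draws.

\subsection{Notations}

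We omit the argument of functions of $Z$, and $\sum_F$ denotes a sum over the observations in a set $F$. Let $\pi_0=\Lambda(m_0)$ and $w_x=\mu_x(1-\mu_x)$. The variance-weighted projection and the orthogonal score of ON are
\[
h_0=\frac{\pi_0w_1}{\pi_0w_1+(1-\pi_0)w_0},\qquad \psi_0=(X-h_0)(Y-\mu_X).
\]
Define
\[
U(y,u)=\frac{y-\Lambda(u)}{\Lambda'(u)}=2y-1+ye^{-u}-(1-y)e^{u},\qquad V(m)=X-(1-X)e^{m},
\]
and $a_0=(1/w_1+e^{m_0}/w_0)^{-1}$. Since $a_0/w_1=1-h_0$ and $a_0e^{m_0}/w_0=h_0$,
\begin{equation}\label{factor}
\psi_0=a_0\,V(m_0)\,U(Y,\theta_0X+g_0).
\end{equation}

\subsection{Formulation of Proposed Conditional Posteriors}

\subsubsection{Why the working likelihood is changed}

ON evaluate the whole projection at a preliminary draw $\tilde\theta$. The mean of their score then contains a product of $\tilde\theta-\theta_0$ and the outcome error, with no factor $\Delta$. We use $\tilde\theta$ only in the first factor of \eqref{factor}, which is common to the two arms. We then integrate the score in $\theta$, as for a quasi-likelihood (Wedderburn, 1974). Division of residuals by $\Lambda'$ is also used by Guo et al.\ (2021).

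\subsubsection{Pilot draws}

We use cross-fitting (Chernozhukov et al., 2018). Assume for convenience that $3$ divides $n$, and split the sample into three equal folds. Each serves once as the main fold $F$, with the other two as a pilot fold $F^p$ and an auxiliary fold $F^a$. From $F^p$ we obtain a possibly randomized estimate $(\tilde\theta,g,m)$ of $(\theta_0,g_0,m_0)$, such as a posterior draw. We call it the pilot, and set
\[
\pi=\Lambda(m),\qquad a=\{1/\Lambda'(\tilde\theta+g)+e^m/\Lambda'(g)\}^{-1}.
\]

\subsubsection{Conditional posterior for $\theta$}

An observation in $F$ receives the score
\begin{equation}\label{score}
\psi(\theta)=a\,V(\hat m)\,\{U(Y,\theta X+g)-\hat r\}.
\end{equation}
The \emph{plain} version takes $\hat m=m$ and $\hat r=0$. The \emph{calibrated} version uses the values in Section~\ref{sec:cal}. With sums over all $n$ observations, let
\begin{gather*}
Q_-=\sum aXYe^{-g},\qquad Q_+=\sum aX(1-Y)e^{g},\\
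Q_0=\sum aX(2Y-1-\hat r)-\sum a(1-X)e^{\hat m}\{U(Y,g)-\hat r\}.
\end{gather*}
Then $\ell(\theta)=Q_0\theta-Q_-e^{-\theta}-Q_+e^\theta$ has derivative $\sum\psi(\theta)$. For a prior density $\lambda$, the conditional posterior is
\begin{equation}\label{cp}\tag{$\theta$-\textbf{CP}}
\boxed{\;f(\theta\mid\text{data, pilots})\propto\lambda(\theta)\exp\{Q_0\theta-Q_-e^{-\theta}-Q_+e^{\theta}\}.\;}
\end{equation}
Its average over the pilots is denoted by $\Pi(\cdot\mid\text{data})$. If a quantity is undefined, for instance because a cell is empty, we use $N(0,1)$ in place of \eqref{cp}. Under our assumptions this has probability tending to zero.

\subsubsection{Calibration}\label{sec:cal}

First label the arms so that the full-sample plug-in estimate of $N_1$ does not exceed that of $N_0$. Exchanging the labels changes the sign of $\theta$, which is restored at the end.

Let $\hat p_1,\hat\mu_0,\hat N_0,\hat N_1,\hat N_\gamma$ be the values of $p_1,\bar\mu_0,N_0,N_1,N_\gamma$ when cell probabilities are replaced by relative frequencies in $F^p$. Put
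\[
\hat M=(\hat N_0\hat N_\gamma)^{1/2},\qquad \tau=(\hat N_\gamma/\hat N_0)^{1/2},\qquad
\G=\big(D^{-3}\mathbb Z\cap[-D^2,D^2]\big)^d .
\]
For $\gamma\in\mathbb R^d$ let $k(\gamma)=1+\#\{j\ge2:\gamma_j\ne0\}$. Let $[x]_c$ be $x$ clipped to $[-c,c]$, and let $\|\cdot\|_F$ be the root mean square over $F$. With $B$ the constant in Assumption~\ref{A4} below, define for $\beta,\gamma\in\G$
\begin{align*}
g_\beta&=\logit\hat\mu_0+[Z^T\beta-\logit\hat\mu_0]_{B+1}, & R_\beta&=\{\Lambda(g_\beta)-\Lambda(g)\}/\Lambda'(g),\\
m_\gamma&=\logit\hat p_1+[Z^T\gamma-\logit\hat p_1]_{B+1}, & f_\gamma&=e^{m_\gamma-m}-1 .
\end{align*}
Finally let $\omega=a/\hat N_1$ and $J(\gamma)=\hat N_\gamma\|f_\gamma\|_F^2+k(\gamma)L$, and fix a constant $K$.

\medskip\noindent\emph{Outcome step.} Let $\hat r$ minimize $\|r\|_F$ over $r\in[-K,K]^F$ subject to
\begin{equation}\label{C1}
\Big|\sum_{F^a}\omega e^m(1-X)U(Y,g)[f_\gamma]_{1/\tau}-\sum_F\omega\pi r[f_\gamma]_{1/\tau}\Big|\le \frac{KJ(\gamma)}{\hat M}\quad\text{for all }\gamma\in\G .
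\end{equation}

\noindent\emph{Propensity step.} Let $\hat m=m_{\hat\gamma}$, where $\hat\gamma$ minimizes $J(\gamma)$ over $\gamma\in\G$ subject to
\begin{equation}\label{C2}
\Big|\sum_F\omega V(m_\gamma)[R_\beta-\hat r]_\tau\Big|\le K\,\frac{\hat N_0\|R_\beta-\hat r\|_F^2+k(\beta)L}{\hat M}\quad\text{for all }\beta\in\G .
\end{equation}
Ties are broken in a fixed order, and an infeasible step returns its plain value. Of the data in $F$, the vector $\hat r$ uses only $Z$, and $\hat m$ uses only $(X,Z)$.

The cross-sample constraint follows Wang and Shah (2024), and the order of the two steps follows the double calibration of Liu, Wang and Wang (2023). Constraints over a nonlinear class with a quadratic tolerance appear in Gu et al.\ (2026) and Gu (2026). Here the tolerances also adapt to the model size, and the test functions are truncated at the reciprocal levels $1/\tau$ and $\tau$. The truncation gives the geometric mean in $b_{2n}$ when $N_\beta$ and $N_\gamma$ have different orders.

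\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Notations and Definitions}

A direct calculation gives $E(\psi_0^2\mid Z)=\pi_0a_0$. Put
\[
I_n=nE(\pi_0a_0),\qquad \sigma_n=I_n^{-1/2},\qquad \|f\|^2=Ef^2,\qquad \|f\|_*^2=\frac{E(\pi_0a_0f^2)}{E(\pi_0a_0)} .
\]
The norms integrate over a fresh copy of $Z$. The oracle estimator $\hat\theta_0$ of ON maximizes the logistic likelihood with linear predictor $\theta_0X+g_0+(\theta-\theta_0)(X-h_0)$. The limit that we study is
\begin{equation}\label{bvm}
\big\|\Pi(\cdot\mid\text{data})-N(\hat\theta_0,\sigma_n^2)\big\|_{TV}\prob0 .
\end{equation}
ON standardize by the observed oracle information, whose ratio to $I_n$ tends to one. Thus \eqref{bvm} implies the convergence of interval probabilities in their theorem.

Probability statements include the randomness of the pilots. They hold along every sequence of laws that satisfies the assumptions, and hence uniformly over classes on which the assumptions hold uniformly.

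\subsection{Assumptions/ Regularity Conditions}

\begin{enumerate}[label=A\arabic*]
\item\label{A1} \emph{On the information:} $I_n\to\infty$.

\item\label{A2} \emph{On the prior for $\theta$:} $\lambda(\theta_0)>0$, and $\lambda(\theta_0+u_n)/\lambda(\theta_0)\to1$ whenever $u_n\to0$. For a constant $C_0>0$,
$\int\lambda(\theta_0+u)e^{-C_0|u|}\,du\le C_0\lambda(\theta_0)$.

\item\label{A3} \emph{On the pilots:} For each fold, $\tilde\theta-\theta_0=o_P(1)$, and $\|g-g_0\|_\infty+\|m-m_0\|_\infty$ is bounded by a constant with probability tending to one. For some $\epsilon_g,\epsilon_m\to0$,
\[
\|g-g_0\|_*=O_P(\epsilon_g),\qquad \|m-m_0\|_*=O_P(\epsilon_m).
\]

\item\label{A4} \emph{On the sparse model:} The first coordinate of $Z$ is $1$ and all coordinates lie in $[-1,1]$. We have $g_0=Z^T\beta_0$ and $m_0=Z^T\gamma_0$, where $k(\beta_0)\le s$, $k(\gamma_0)\le t$ and all entries are at most $D$ in absolute value. Each of $g_0$ and $m_0$ takes its values in some interval of length $B$, where $B>0$ is a known constant.

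\item\label{A5} \emph{On the effective sample sizes:} $N_\theta\to\infty$, $sL=o(N_\beta)$ and $tL=o(N_\gamma)$.
\end{enumerate}

For fixed $\theta_0$, Assumption~\ref{A2} holds for every probability density that is positive and continuous at $\theta_0$. For arbitrary sequences $\theta_0$, it holds whenever $\log\lambda$ is Lipschitz. The intervals in Assumption~\ref{A4} may lie anywhere, so probabilities may tend to zero or one. No condition is placed on the covariance matrix of $Z$. Assumption~\ref{A5} asks only that the usual prediction rates tend to zero.

\subsection{Main Results}

The first theorem accepts any nuisance posteriors, and $g_0$ and $m_0$ need not be linear.

\begin{theorem}[\textbf{Plain Posterior}]\label{T1}
Under Assumptions~\ref{A1}--\ref{A3}, the plain posterior satisfies \eqref{bvm} provided that
\[
\sqrt{I_n}\,\big(\Delta\,\epsilon_g^2+\epsilon_g\epsilon_m\big)\longrightarrow0 .
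\]
\end{theorem}

Suppose that the contraction assumptions of ON hold on the pilot fold, with their maximal propensity error taken over the support of $Z$. Then we may take $\epsilon_g=s\sqrt{L/n}$ and $\epsilon_m=\sqrt{L/n}$. Since $I_n\le n$, their condition $s^2L=o(\sqrt n)$ implies the condition of Theorem~\ref{T1}.

The next theorem is the main result. It does not assume contraction of the nuisance posteriors.

\begin{theorem}[\textbf{Calibrated Posterior}]\label{T2}
Let Assumptions~\ref{A2}, \ref{A4} and \ref{A5} hold, and use the pilots of Section~\ref{sec:prior}. There is a constant $K_0$, depending only on $B$, such that for every fixed $K\ge K_0$ the calibrated posterior has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $C_n\to\infty$, $\ \Pi\{|\theta-\theta_0|>C_n(N_\theta^{-1/2}+b_n)\mid\mathrm{data}\}\prob0$.
\item If $\sqrt{N_\theta}\,b_n\to0$, then \eqref{bvm} holds.
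\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cor}
Let $\hat q_\alpha$ be the $\alpha$-quantile of $\Pi(\cdot\mid\mathrm{data})$, where $0<\alpha<1$.
\begin{enumerate}[label=(\roman*)]
\item Under the conditions of Theorem~\ref{T1} or of Theorem~\ref{T2}(ii),
$P(\hat q_{\alpha/2}\le\theta_0\le\hat q_{1-\alpha/2})\to1-\alpha$.
\item In Theorem~\ref{T2}, suppose only that $\sqrt{N_\theta}\,b_{2n}\to0$. If $\theta_0\ge0$, then $\liminf P(\hat q_\alpha\le\theta_0)\ge1-\alpha$. If $\theta_0\le0$, then $\liminf P(\hat q_{1-\alpha}\ge\theta_0)\ge1-\alpha$.
\end{enumerate}
\end{corollary}

Part (ii) says that a credible lower bound on the size of the effect stays valid even when noncollapsibility dominates the standard error.

For the converse, fix any sequence of $2\times2$ tables. Let $\bar b_n$ be \eqref{rate} with $\Delta$ replaced by $\bar\Delta=|\bar\mu_1-\bar\mu_0|$. Let $\mathcal P_n$ consist of the laws \eqref{model} that have the given table, satisfy Assumption~\ref{A4}, and have $b_n\le2\bar b_n$.

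\begin{theorem}[\textbf{Sharpness}]\label{T3}
Suppose that Assumption~\ref{A5} holds, that $s,t\ge2$, and that $d\ge s^2D^{\epsilon}$ for a fixed $\epsilon>0$. There is $c>0$, depending only on $\epsilon$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every estimator $\hat\theta$ satisfies $\liminf_n\sup_{P\in\mathcal P_n}P(|\hat\theta-\theta_0|\ge c\bar b_n)\ge1/2$.
\item There is $P_0\in\mathcal P_n$, under which $Z$ is independent of $(X,Y)$, such that every interval with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P_n$ has length at least $c\bar b_n$ with $P_0$-probability at least $1-2\alpha-o(1)$.
\item A data-dependent distribution satisfying \eqref{bvm} uniformly over $\mathcal P_n$ exists if and only if $\sqrt{N_\theta}\,\bar b_n\to0$.
\end{enumerate}
\end{theorem}

These bounds hold although the table is known exactly. The remaining term $N_\theta^{-1/2}$ in Theorem~\ref{T2}(i) is the classical cost of not knowing it. Indeed, without covariate effects, shifting the log-odds in the less informative arm by $N_\theta^{-1/2}$ changes the law of the sample by a bounded Kullback--Leibler divergence.

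\section{Prior Specification}\label{sec:prior}

\begin{enumerate}[label=P\arabic*]
\item \textbf{Prior for $\beta$:} Give $\beta\in\G$ mass proportional to $e^{-16k(\beta)L}$. This is a spike and slab prior with a discrete uniform slab. Draw $\tilde\beta$ from the posterior for the logistic regression of $Y$ on $Z$ among the observations of $F^p$ with $X=0$. Set $g=g_{\tilde\beta}$ and
\[
\tilde\theta=\log\frac{\sum_{F^p}XY}{\sum_{F^p}X(1-Y)e^{g}} .
\]
\item \textbf{Prior for $\gamma$:} Use the same prior. Draw $\tilde\gamma$ from the posterior for the logistic regression of $X$ on $Z$ in $F^p$, and set $m=m_{\tilde\gamma}$.
\item \textbf{Prior for $\theta$:} Flat, Laplace and Student priors satisfy Assumption~\ref{A2} for every sequence $\theta_0$. A fixed Gaussian prior satisfies it when $\theta_0$ is bounded.
\end{enumerate}

\section{Conclusion}\label{sec:concl}

Valid inference on a conditional odds ratio is limited by two separate errors. The confounding error depends on the sparser of the two nuisance models. The noncollapsibility error depends on the outcome model and is multiplied by the risk difference. Condition \eqref{sharp} says that both are smaller than the standard error.

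Our theorems concern \eqref{cp}, and we make no claim about the unmodified sampler of ON. The plain version adds only a one-dimensional draw to the pilots. The calibrated version searches over sparse supports, and we do not know whether its guarantee can be attained in polynomial time. Theorem~\ref{T2} requires a correct propensity model and a bound on the oscillation of the linear predictors. Theorem~\ref{T3} is a worst-case statement over designs and does not cover $d$ of order $s^2$ or less.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bach, F. (2010), ``Self-concordant analysis for logistic regression,'' \emph{Electronic Journal of Statistics}, 4, 384--414.
\item Belloni, A., Chernozhukov, V., and Wei, Y. (2016), ``Post-selection inference for generalized linear models with many controls,'' \emph{Journal of Business \& Economic Statistics}, 34, 606--619.
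\item Bradic, J., Wager, S., and Zhu, Y. (2019), ``Sparsity double robust inference of average treatment effects,'' arXiv:1905.00744.
\item Cai, T. T. and Guo, Z. (2017), ``Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity,'' \emph{Annals of Statistics}, 45, 615--646.
\item Cai, T. T., Guo, Z., and Ma, R. (2023), ``Statistical inference for high-dimensional generalized linear models with binary outcomes,'' \emph{Journal of the American Statistical Association}, 118, 1319--1332.
\item Chen, Q., Fang, Z., and Liu, R. (2025), ``Debiased inference via posterior corrections for high-dimensional regression,'' arXiv:2512.09257.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21, C1--C68.
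\item Dukes, O., Avagyan, V., and Vansteelandt, S. (2020), ``Doubly robust tests of exposure effects under high-dimensional confounding,'' \emph{Biometrics}, 76; arXiv:1805.06714.
\item Gail, M. H., Wieand, S., and Piantadosi, S. (1984), ``Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates,'' \emph{Biometrika}, 71, 431--444.
\item Ghosh, S. and Tan, Z. (2022), ``Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data,'' \emph{Bernoulli}, 28; arXiv:2009.12033.
\item Gu, Y. (2026), ``Optimal use of a black-box learner in semiparametric estimation,'' arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026), ``Optimally taming biases in black-box models for efficient semiparametric estimation,'' arXiv:2606.06368.
\item Guo, Z., Rakshit, P., Herman, D. S., and Chen, J. (2021), ``Inference for the case probability in high-dimensional logistic regression,'' \emph{Journal of Machine Learning Research}, 22; arXiv:2012.07133.
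\item Javanmard, A. and Montanari, A. (2018), ``Debiasing the lasso: Optimal sample size for Gaussian designs,'' \emph{Annals of Statistics}, 46, 2593--2622.
\item Jin, J. and Syrgkanis, V. (2025), ``Sharp structure-agnostic lower bounds for general linear functional estimation,'' arXiv:2512.17341.
\item Li, H. and Lu, X. (2026), ``Bernstein--von Mises theorem for sparse generalized linear models,'' arXiv:2605.27137.
\item Liu, L., Wang, X., and Wang, Y. (2023), ``Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity,'' arXiv:2305.04174.
\item Liu, M., Zhang, Y., and Zhou, D. (2021), ``Double/debiased machine learning for logistic partially linear model,'' \emph{Econometrics Journal}, 24; arXiv:2009.14461.
\item Neuhaus, J. M. and Jewell, N. P. (1993), ``A geometric approach to assess bias due to omitted covariates in generalized linear models,'' \emph{Biometrika}, 80, 807--815.
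\item Ojha, A. and Narisetty, N. N. (2024), ``Valid Bayesian inference based on variance weighted projection for high-dimensional logistic regression with binary covariates,'' arXiv:2411.17618.
\item Tan, Z. (2019), ``On doubly robust estimation for logistic partially linear models,'' arXiv:1901.09138.
\item Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010), ``On doubly robust estimation in a semiparametric odds ratio model,'' \emph{Biometrika}, 97, 171--180.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014), ``On asymptotically optimal confidence regions and tests for high-dimensional models,'' \emph{Annals of Statistics}, 42, 1166--1202.
\item Walker, S. (2004), ``New approaches to Bayesian consistency,'' \emph{Annals of Statistics}, 32, 2028--2043.
\item Wang, H. (2020), ``Logistic regression for massive data with rare events,'' \emph{Proceedings of the 37th International Conference on Machine Learning}.
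\item Wang, Y. and Shah, R. D. (2024), ``Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders,'' \emph{Annals of Statistics}, 52.
\item Wedderburn, R. W. M. (1974), ``Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method,'' \emph{Biometrika}, 61, 439--447.
\item Wu, T., Narisetty, N. N., and Yang, Y. (2023), ``Statistical inference via conditional Bayesian posteriors in high-dimensional linear regression,'' \emph{Electronic Journal of Statistics}, 17, 769--797.
\end{list}
\endgroup

\appendix

\section{Sampler for Computation}

One draw from $\Pi(\cdot\mid\text{data})$ is obtained as follows.
\begin{enumerate}[label=S\arabic*]
\item Draw a pilot for each of the three main folds.
\item Compute $(\hat r,\hat m)$ on each fold, and then $Q_0,Q_-,Q_+$.
\item Draw $\theta$ from \eqref{cp}. Under the flat prior, $e^\theta$ has the generalized inverse Gaussian density proportional to $x^{Q_0-1}\exp(-Q_-/x-Q_+x)$.
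\end{enumerate}

\section{Technical Lemmas and Proofs}

\subsection{Additional Notations and Definitions}

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. We repeatedly use that
\begin{equation}\label{lip}
\log\Lambda,\quad\log(1-\Lambda),\quad\log\Lambda'\quad\text{are 1-Lipschitz on }\mathbb R .
\end{equation}
Fix a main fold and its pilot. Put
\begin{gather*}
\delta=g_0-g,\qquad \tilde\mu_x=\Lambda(\theta_0x+g),\qquad \tilde w_x=\tilde\mu_x(1-\tilde\mu_x),\\
r_x=(\mu_x-\tilde\mu_x)/\tilde w_x,\qquad \varepsilon=(Y-\mu_X)/\tilde w_X .
\end{gather*}
Then $U(Y,\theta_0X+g)=\varepsilon+r_X$. Hence $\sum_F\psi(\theta_0)=T_1+T_2+T_3$, where
\[
T_1=\sum_FaV(\hat m)\varepsilon,\qquad T_2=\sum_FaX(r_1-r_0),\qquad T_3=\sum_FaV(\hat m)(r_0-\hat r).
\]
The contribution of $F$ to $-\ell''(\theta_0)$ is
\[
H_F=\sum_FaX\{Ye^{-\theta_0-g}+(1-Y)e^{\theta_0+g}\}.
\]
Calibration changes neither $T_2$ nor $H_F$.

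\subsection{Auxiliary Lemmas}

\begin{lemma}[Noncollapsibility identity]\label{L1}
We have
\[
r_1-r_0=-(\tilde\mu_1-\tilde\mu_0)\,r_0r_1 .
\]
Moreover $r_0r_1\ge0$, $|r_x|\le e^{|\delta|}-1$ and $|\tilde\mu_1-\tilde\mu_0|\le e^{|\delta|}\Delta$. In particular, $T_2\le0$ if $\theta_0\ge0$, and $T_2\ge0$ if $\theta_0\le0$.
\end{lemma}

\begin{proof}
Put $y=e^\delta-1$. Then $\mu_x=\tilde\mu_x(1+y)/(1+\tilde\mu_xy)$, so $r_x=y/(1+\tilde\mu_xy)$. Subtraction gives the identity. The denominator is at least $\min(1,e^\delta)$, so both $r_x$ have the sign of $y$ and obey the stated bound. Finally $\tilde\mu_1-\tilde\mu_0=\int_0^{\theta_0}\Lambda'(g+u)\,du$ has the sign of $\theta_0$, and \eqref{lip} compares it with $\mu_1-\mu_0$.
\end{proof}

The next lemma uses the self-concordance property of Bach (2010).

\begin{lemma}[Normal approximation]\label{L2}
Let $\ell_n$ be random twice differentiable functions on $\mathbb R$ such that $H=-\ell_n''$ is positive and $\log H$ is 1-Lipschitz, with probability tending to one. Suppose that $I_n\to\infty$, $H(\theta_0)/I_n\prob1$ and $\ell_n'(\theta_0)/I_n\prob0$. Then $\ell_n$ has a unique maximizer $\check\theta$ with probability tending to one, and
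\[
\check\theta-\theta_0=\{1+o_P(1)\}\,\ell_n'(\theta_0)/I_n .
\]
Under Assumption~\ref{A2}, the density proportional to $\lambda e^{\ell_n}$ is within $o_P(1)$ of $N(\check\theta,\sigma_n^2)$ in total variation.
\end{lemma}

\begin{proof}
By passing to almost surely convergent subsequences, it suffices to treat deterministic $\ell_n$. We have $\ell_n'(\theta_0+u)=\ell_n'(\theta_0)-uH(\theta_0)e^{\vartheta}$ for some $|\vartheta|\le|u|$. For large $n$, the strictly decreasing function $\ell_n'$ therefore vanishes within $2|\ell_n'(\theta_0)|/H(\theta_0)=o(1)$ of $\theta_0$. This gives the expansion, and also $H(\check\theta)/I_n\to1$.

For fixed $z$, Taylor's formula gives $\ell_n(\check\theta+\sigma_nz)-\ell_n(\check\theta)\to-z^2/2$. For all $u$ and large $n$ it gives
\[
\ell_n(\check\theta+u)-\ell_n(\check\theta)\le-H(\check\theta)\big(|u|-1+e^{-|u|}\big)\le-\tfrac14I_n\min(u^2,|u|).
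\]
By the first part of Assumption~\ref{A2}, there is $\eta\in(0,1)$ such that $\lambda\le2\lambda(\theta_0)$ within $2\eta$ of $\theta_0$ for all large $n$. Otherwise a sequence $u_n\to0$ would violate that assumption. Consider the function
\[
z\longmapsto\frac{\lambda(\check\theta+\sigma_nz)}{\lambda(\theta_0)}\exp\{\ell_n(\check\theta+\sigma_nz)-\ell_n(\check\theta)\}.
\]
Its restriction to $|\sigma_nz|\le\eta$ tends to $e^{-z^2/2}$ in $L_1$, by dominated convergence. Its integral over the complement is at most
\[
\sqrt{I_n}\int_{|u|>\eta}\frac{\lambda(\check\theta+u)}{\lambda(\theta_0)}e^{-\eta I_n|u|/4}\,du\lesssim\sqrt{I_n}\,e^{-\eta^2I_n/4}\longrightarrow0,
\]
by the second part of Assumption~\ref{A2}. Normalizing proves the claim.
\end{proof}

Lemma~\ref{L2} applies to the oracle likelihood. Its curvature has a 1-Lipschitz logarithm because $|X-h_0|\le1$. The curvature at $\theta_0$ is a sum of independent variables in $[0,1]$ with total mean $I_n$. The score is $\sum\psi_0$, and $|\psi_0|\le1$. Under Assumption~\ref{A1}, Lindeberg's theorem thus gives
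\begin{equation}\label{oracle}
(\hat\theta_0-\theta_0)/\sigma_n=\sigma_n\sum\psi_0+o_P(1)\ \Rightarrow\ N(0,1).
\end{equation}

\begin{lemma}[Expansion of the plain score]\label{L3}
Under Assumptions~\ref{A1} and \ref{A3}, the plain version satisfies
\begin{align*}
H_F&=I_n/3+o_P(I_n), & T_1&=\textstyle\sum_F\psi_0+o_P(\sqrt{I_n}),\\
T_2&=O_P(I_n\Delta\epsilon_g^2), & T_3&=O_P(I_n\epsilon_g\epsilon_m)+o_P(\sqrt{I_n}).
\end{align*}
\end{lemma}

\begin{proof}
Condition on a pilot for which $\eta=|\tilde\theta-\theta_0|+|\delta|+|m-m_0|$ is bounded by a constant. We have $\|\eta\|_*=o_P(1)$, and \eqref{lip} gives $|\log(a/a_0)|\le\eta$. Also $a_0\le w_1$ and $a_0e^{m_0}\le w_0$.

A summand of $H_F$ is nonnegative and at most $a/\tilde w_1\lesssim1$. Its mean given $Z$ is
\[
\pi_0a\{(1-\mu_1)e^{\delta}+\mu_1e^{-\delta}\}=\pi_0a_0\{1+O(\eta)\}.
\]
So $H_F$ has mean $(I_n/3)\{1+O(\|\eta\|_*)\}$ and variance $O(I_n)$.

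By \eqref{factor}, a summand of $T_1$ equals $\psi_0$ times a function of $(X,Z)$ of the form $1+O(\eta)$. So $T_1-\sum_F\psi_0$ has mean zero and variance $O(I_n\|\eta\|_*^2)$.

Lemma~\ref{L1} gives $E|T_2|\lesssim n\Delta E(\pi_0a_0\delta^2)=I_n\Delta\|\delta\|_*^2$.

Finally, $E\{V(m)\mid Z\}=\pi_0(1-e^{m-m_0})$, so $|ET_3|\lesssim I_n\|\delta\|_*\|m-m_0\|_*$. Since $E\{V(m_0)^2\mid Z\}=e^{m_0}$,
\[
E\{a^2V(m)^2\mid Z\}\lesssim a_0^2e^{m_0}=\pi_0a_0\cdot a_0(1+e^{m_0})\le\pi_0a_0 .
\]
Hence $\Var T_3\lesssim I_n\|\delta\|_*^2$. The conditional Markov and Chebyshev inequalities give all four claims.
\end{proof}

\begin{lemma}[Deviation bound on the grid]\label{L4}
For $D\ge3$, $\sum_{\gamma\in\G}e^{-8k(\gamma)L}\le2/D$. Suppose that, for each $\gamma\in\G$, the finitely many variables $\xi_{\gamma,i}$ are independent, centered and bounded in absolute value by $A$. Then with probability at least $1-4/D$,
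\[
\Big|\sum_i\xi_{\gamma,i}\Big|\le A^{-1}\sum_iE\xi_{\gamma,i}^2+8Ak(\gamma)L\qquad\text{for all }\gamma\in\G .
\]
\end{lemma}

\begin{proof}
Each coordinate has $2D^5+1\le D^6$ possible values, so at most $D^{7j}$ grid points have $k(\gamma)=j$. This gives the first claim. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $Ee^{\pm\xi/A}\le\exp(E\xi^2/A^2)$. By Markov's inequality, the bound fails for a given $\gamma$ with probability at most $2e^{-8k(\gamma)L}$. Now sum over $\gamma$.
\end{proof}

\paragraph{Setting for Lemmas~\ref{L5} and \ref{L6}.}
Assumptions~\ref{A4} and \ref{A5} hold, except that coefficients may be as large as $D^2$. The labeling is deterministic and satisfies $N_1\le2N_0$, so $N_1\asymp N_\theta$ and $N_0\asymp N_\beta$. Put $M=\sqrt{N_0N_\gamma}$, and note that $np_0\ge\max(N_0,N_\gamma)\ge M$.

Bounded oscillation and \eqref{lip} give $\pi_0\asymp p_1$, $1-\pi_0\asymp p_0$, $\mu_x\asymp\bar\mu_x$ and $1-\mu_x\asymp1-\bar\mu_x$. Therefore
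\[
\frac1{\pi_0a_0}=\frac1{\pi_0w_1}+\frac1{(1-\pi_0)w_0}\asymp\frac n{N_1}.
\]
It follows that $a_0\asymp v_1$, $I_n\asymp N_1$ and $\|\cdot\|_*\asymp\|\cdot\|$.

Let $\mathcal E$ be the event that all four cell frequencies in $F^p$ are within a factor $e^{1/2}$ of their expectations. Each expected count is at least $N_\theta/3$, so $P(\mathcal E)\to1$. On $\mathcal E$, each estimated sample size has the order of its target, and the clipping intervals contain the ranges of $g_0$ and $m_0$.

Round $\beta_0$ and $\gamma_0$ to nearest grid points $\beta^*$ and $\gamma^*$. This does not increase $k$, and it changes each linear predictor by at most $dD^{-3}\le n^{-2}$. On $\mathcal E$, therefore,
\begin{equation}\label{round}
|g_{\beta^*}-g_0|\vee|m_{\gamma^*}-m_0|\le n^{-2},\qquad |g_\beta-g_0|\vee|m_\gamma-m_0|\le2B+2\quad(\beta,\gamma\in\G).
\end{equation}

\begin{lemma}[Concentration of the pilots]\label{L5}
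The pilots of Section~\ref{sec:prior} satisfy Assumption~\ref{A3} with $\epsilon_g^2=sL/N_0$ and $\epsilon_m^2=tL/N_\gamma$.
\end{lemma}

\begin{proof}
The sup-norm bound is in \eqref{round}. For the rates we use the square-root argument of Walker (2004). Let
\[
\mathsf h(u,u')=1-\sqrt{\Lambda(u)\Lambda(u')}-\sqrt{\Lambda(-u)\Lambda(-u')},\qquad
\mathsf d(\beta)=\frac n3E\{(1-X)\,\mathsf h(Z^T\beta,g_0)\}.
\]
Let $\mathrm{LR}(\beta)$ be the likelihood ratio of $\beta$ to $\beta_0$ on the controls in $F^p$. Then $E\sqrt{\mathrm{LR}(\beta)}\le e^{-\mathsf d(\beta)}$, while $\mathrm{LR}(\beta^*)\ge e^{-1}$ by \eqref{lip}. The expected square root of the posterior mass of $\{\mathsf d(\beta)>9sL\}$ is thus at most
\[
e^{8sL+1/2}\sum_{\beta\in\G}e^{-8k(\beta)L}e^{-9sL}\longrightarrow0 .
\]
The function $\mathsf h(u,u')$ increases as $u$ moves away from $u'$, so on $\mathcal E$ clipping does not increase it. For bounded $|u-u'|$, \eqref{lip} gives
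\[
\mathsf h(u,u')\asymp\{\Lambda(u)-\Lambda(u')\}^2/\Lambda'(u')\asymp\Lambda'(u')(u-u')^2 .
\]
Hence $N_0\|g-g_0\|^2\lesssim\mathsf d(\tilde\beta)\le9sL$ with probability tending to one. The same argument, with response $X$ and all of $F^p$, gives $N_\gamma\|m-m_0\|^2\lesssim tL$.

For $\tilde\theta$, condition on the treatments in $F^p$, on its control observations and on $\tilde\beta$. This fixes $g$. With probability tending to one, $\delta$ is bounded and the number of treated observations has order $np_1$. Those observations are independent draws from the law given $X=1$. Under that law, $Y$ has mean $\bar\mu_1$, and $(1-Y)e^{\theta_0+g}$ has mean
\[
E(\mu_1e^{-\delta}\mid X=1)=\bar\mu_1\{1+O(\|\delta\|)\}.
\]
The two variables are bounded by $1$ and by a multiple of $\bar\mu_1/(1-\bar\mu_1)$, respectively. For each of their sums, the variance divided by the squared mean is therefore $O(1/N_1)$. The ratio of the sums is $e^{\tilde\theta-\theta_0}$, which thus tends to one in probability.
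\end{proof}

\begin{lemma}[Expansion of the calibrated score]\label{L6}
If $K\ge K_0(B)$, the calibrated version satisfies
\[
T_1=\sum_F\psi_0+o_P(\sqrt{N_1}),\qquad T_3=o_P(\sqrt{N_1})+O_P\{N_1(s\wedge t)L/M\}.
\]
\end{lemma}

\begin{proof}
Work on $\mathcal E\cap\{|\tilde\theta-\theta_0|\le1\}$. The functions $f_\gamma$, $R_\beta$ and $r_0$ are uniformly bounded, $\hat M\asymp M$, and
\begin{equation}\label{orders}
\omega\asymp\frac1{np_1},\qquad \omega\pi\asymp\frac1n,\qquad \omega e^{m_\gamma}\asymp\omega e^{m_0}\asymp\frac1{np_0},\qquad \tau\asymp\frac{N_\gamma}M=\frac M{N_0}.
\end{equation}
Consequently
\begin{equation}\label{Vb}
E\{V(m_0)\mid Z\}=0,\qquad |\omega V(m_0)|\lesssim\frac1{N_\gamma},\qquad E\{\omega^2V(m_0)^2\mid Z\}\lesssim\frac1{nN_\gamma}.
\end{equation}
Let $\mathcal H$ be generated by $F^p$, the pilot, $F^a$ and the covariates in $F$. Then $\hat r$ is $\mathcal H$-measurable. Constants in Steps 1 and 2 depend only on $B$, while later ones may also depend on $K$. Each application of Lemma~\ref{L4} removes an event of probability at most $4/D$.

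\medskip\noindent\emph{Step 1: a feasible point for \eqref{C1}.}
Let $r^*=r_0(1-\pi_0)/(1-\pi)$, so that $|r^*|\lesssim|\delta|$. Take $r=r^*$ in \eqref{C1} and condition on $F^p$ and the pilot. The summands over the two folds have the same mean, because $e^m(1-\pi_0)r_0=\pi r^*$.

We have $|U(Y,g)|\lesssim1/v_0$ and $E\{U(Y,g)^2\mid X=0,Z\}\lesssim1/v_0$. By \eqref{orders}, every summand in either sum is $O\{1/(N_0\tau)\}=O(1/M)$. Their second moments add up to $O(\|f_\gamma\|^2/N_0)$. Lemma~\ref{L4} bounds the left side of \eqref{C1}, for all $\gamma$, by a multiple of
\[
\{N_\gamma\|f_\gamma\|^2+k(\gamma)L\}/M .
\]
Apply Lemma~\ref{L4} also to $f_\gamma^2-\|f_\gamma\|^2$ on $F$, with $A$ a constant at least $2\sup_\gamma\|f_\gamma\|_\infty^2$. This gives $\|f_\gamma\|^2\le2\|f_\gamma\|_F^2+O\{k(\gamma)L/n\}$ for all $\gamma$. Since $N_\gamma\le n$, the last display is $O\{J(\gamma)/M\}$.

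Thus $r^*$ is feasible when $K_0$ is large enough. Then $\|\hat r\|_F\le\|r^*\|_F$, and Lemma~\ref{L5} yields
\begin{equation}\label{rsmall}
\|\hat r\|_F^2+\|r_0\|_F^2=O_P(sL/N_0).
\end{equation}

\medskip\noindent\emph{Step 2: a feasible point for \eqref{C2}.}
Condition on $\mathcal H$. By \eqref{Vb}, the variables $\omega V(m_0)[R_\beta-\hat r]_\tau$ are independent, centered and $O(\tau/N_\gamma)=O(1/M)$. Their variances add up to $O(\|R_\beta-\hat r\|_F^2/N_\gamma)$. Lemma~\ref{L4} bounds the absolute value of their sum, for all $\beta$, by a multiple of
\[
\{N_0\|R_\beta-\hat r\|_F^2+k(\beta)L\}/M .
\]
Replacing $m_0$ by $m_{\gamma^*}$ changes the sum by $O\{n\cdot n^{-2}\tau/(np_0)\}=O(1/M)$. So $\gamma^*$ is feasible when $K_0$ is large enough. Since $|f_{\gamma^*}|\lesssim|m-m_0|+n^{-2}$, Lemma~\ref{L5} yields
\begin{equation}\label{Jsmall}
J(\hat\gamma)\le J(\gamma^*)=O_P(tL),\qquad N_\gamma\|m-m_0\|_F^2=O_P(tL).
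\end{equation}

\medskip\noindent\emph{Step 3: the term $T_1$.}
Let $\zeta_\gamma$, $\gamma\in\G$, be uniformly bounded $\mathcal H$-measurable vectors. Given $\mathcal H$, the variables $(X-\pi_0)f_\gamma\zeta_\gamma$ are independent, bounded and centered, with total variance $O(N_\gamma\|f_\gamma\|_F^2)$. By Lemma~\ref{L4},
\begin{equation}\label{Xdev}
\Big|\sum_F(X-\pi_0)f_\gamma\zeta_\gamma\Big|\lesssim J(\gamma)\qquad\text{for all }\gamma\in\G .
\end{equation}
Taking $\zeta_\gamma=f_\gamma$ gives
\[
\sum_F(1-X)f_\gamma^2\lesssim np_0\|f_\gamma\|_F^2+J(\gamma)\lesssim np_0J(\gamma)/N_\gamma .
\]
The calibrated $T_1$ differs from the plain one by $-\sum_Fae^m(1-X)f_{\hat\gamma}\,\varepsilon$. Given $\mathcal H$ and the treatments in $F$, this difference has mean zero. Its variance is at most a multiple of
\[
\Big(\frac{N_1}{np_0}\Big)^2\frac1{v_0}\cdot\frac{np_0J(\hat\gamma)}{N_\gamma}=\frac{N_1^2}{N_0}\cdot\frac{J(\hat\gamma)}{N_\gamma}=o_P(N_1).
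\]
Together with Lemma~\ref{L3}, this proves the first claim.

\medskip\noindent\emph{Step 4: a bound on $T_3$ in terms of $s$.}
Put $\phi=R_{\beta^*}-\hat r$, which is $\mathcal H$-measurable. By \eqref{round}, $|R_{\beta^*}-r_0|\lesssim n^{-2}$, so \eqref{rsmall} gives $\|\phi\|_F^2=O_P(sL/N_0)$. Constraint \eqref{C2} at $\beta^*$ then gives
\[
\sum_F\omega V(\hat m)[\phi]_\tau=O_P(sL/M).
\]
The inequality $|x-[x]_c|\le x^2/c$ shows that $|r_0-\hat r-[\phi]_\tau|\lesssim\phi^2/\tau+n^{-2}$. Moreover
\[
|\omega V(\hat m)|\lesssim\frac X{np_1}+\frac{1-X}{np_0},
\]
and the right side has mean $O(1/n)$ given $\mathcal H$. The rest of $T_3/\hat N_1$ is therefore $O_P(\|\phi\|_F^2/\tau+n^{-2})=O_P(sL/M)$. We conclude that
\begin{equation}\label{T3s}
T_3=O_P(N_1sL/M).
\end{equation}

\medskip\noindent\emph{Step 5: a bound on $T_3$ in terms of $t$.}
By \eqref{round},
\[
V(\hat m)=V(m_0)+(1-X)e^m\{f_{\gamma^*}-f_{\hat\gamma}+O(n^{-2})\}.
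\]
With $G(\gamma)=\sum_F\omega e^m(1-X)f_\gamma(r_0-\hat r)$, it follows that
\[
T_3/\hat N_1=\sum_F\omega V(m_0)(r_0-\hat r)+G(\gamma^*)-G(\hat\gamma)+O(1/M).
\]
Given $\mathcal H$, the first sum has mean zero and variance $O(\|r_0-\hat r\|_F^2/N_\gamma)=o_P(1/N_1)$.

To bound $G(\gamma)$, use the identity
\[
(1-X)(r_0-\hat r)=(\pi_0-X)(r_0-\hat r)+(1-\pi)(r^*-\hat r)+(\pi_0-\pi)\hat r .
\]
We bound the three resulting sums simultaneously in $\gamma$.
\begin{itemize}
\item The first is $O\{J(\gamma)/(np_0)\}$, by \eqref{Xdev} with $\zeta_\gamma=np_0\,\omega e^m(r_0-\hat r)$.
\item The second is $\sum_F\omega\pi f_\gamma(r^*-\hat r)$. Both $r^*$ and $\hat r$ satisfy \eqref{C1}. With $f_\gamma$ replaced by $[f_\gamma]_{1/\tau}$, the sum is thus at most $2KJ(\gamma)/\hat M$ in absolute value. The replacement costs $O(\tau\|f_\gamma\|_F^2)=O\{J(\gamma)/M\}$.
\item For the third, $|\pi_0-\pi|\lesssim p_0p_1|m-m_0|$ and $|\hat r|\le K$. Its absolute value is at most a multiple of
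\[
\frac{N_\gamma\|f_\gamma\|_F\|m-m_0\|_F}{np_0}\lesssim\frac{J(\gamma)+N_\gamma\|m-m_0\|_F^2}{np_0}.
\]
\end{itemize}
Since $np_0\ge M$, \eqref{Jsmall} gives $|G(\gamma^*)|+|G(\hat\gamma)|=O_P(tL/M)$. Hence
\[
T_3=o_P(\sqrt{N_1})+O_P(N_1tL/M).
\]
Use this bound when $t<s$, and \eqref{T3s} otherwise.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{T1}]
Summing Lemma~\ref{L3} over the three folds gives $-\ell''(\theta_0)/I_n\prob1$ and $\ell'(\theta_0)=\sum\psi_0+o_P(\sqrt{I_n})$. No independence between the three remainders is needed.

The curvature $Q_-e^{-\theta}+Q_+e^\theta$ has a 1-Lipschitz logarithm whenever it is positive. By Lemma~\ref{L2} and \eqref{oracle}, the maximizer of $\ell$ is $\check\theta=\hat\theta_0+o_P(\sigma_n)$. So the total variation distance between \eqref{cp} and $N(\hat\theta_0,\sigma_n^2)$ is $o_P(1)$.

This distance is bounded, so its expectation tends to zero. By convexity, the distance in \eqref{bvm} is at most its conditional expectation given the data. This proves \eqref{bvm}.
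\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Exchanging the labels maps $(\theta_0,g_0,m_0)$ to $(-\theta_0,g_0+\theta_0,-m_0)$. It changes the sign of $\hat\theta_0$ and preserves $\sigma_n,b_n,s,t$ and $B$. Once $N_\theta\ge1$, we have $|\theta_0|\le2\log n+2B$, so the coefficients stay below $D^2$ for large $n$.

Call a labeling admissible if $N_1\le2N_0$. The plug-in estimates of $N_0$ and $N_1$ are ratio consistent, so the selected labeling is admissible with probability tending to one. There are only two labelings. By a union bound, it suffices to prove statements about convergence in probability for each deterministic sequence of admissible labelings.

For such a sequence, Lemmas~\ref{L3}, \ref{L5} and \ref{L6} and \eqref{oracle} give
\[
\ell'(\theta_0)/I_n=\hat\theta_0-\theta_0+W_n+O_P(b_{2n})+o_P(\sigma_n).
\]
Here $W_n=O_P(b_{1n})$ is the sum of $T_2/I_n$ over the folds. Assumption~\ref{A5} implies $b_n\to0$. By Lemma~\ref{L2}, \eqref{cp} is within $o_P(1)$ of $N(\check\theta,\sigma_n^2)$ in total variation, where
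\begin{equation}\label{center}
\check\theta-\theta_0=\{1+o_P(1)\}\{\hat\theta_0-\theta_0+W_n+O_P(b_{2n})+o_P(\sigma_n)\}.
\end{equation}
Since $\sigma_n\asymp N_\theta^{-1/2}$, we obtain $\check\theta-\theta_0=O_P(N_\theta^{-1/2}+b_n)$. Under \eqref{sharp} we obtain $\check\theta=\hat\theta_0+o_P(\sigma_n)$. Averaging over the pilots, as in the previous proof, gives (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Let $\Phi$ be the standard normal distribution function. Under \eqref{bvm}, $\hat q_\alpha=\hat\theta_0+\sigma_n\{\Phi^{-1}(\alpha)+o_P(1)\}$. Together with \eqref{oracle}, this gives (i).

For (ii), let $\theta_0\ge0$. Relation \eqref{center} and the sign statement of Lemma~\ref{L1} are unchanged when the original labels are restored. So $W_n\le0$, and $\check\theta\le\hat\theta_0+o_P(\sigma_n)$. Averaging over the pilots gives, for every $z$,
\[
\Pi(\theta\le\hat\theta_0+z\sigma_n\mid\text{data})\ge\Phi(z)-o_P(1).
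\]
Hence $\hat q_\alpha\le\hat\theta_0+\sigma_n\{\Phi^{-1}(\alpha)+o_P(1)\}$, and \eqref{oracle} gives the claim. The case $\theta_0\le0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We compare one law with a mixture over sparse supports, as in Cai and Guo (2017). All the laws will have exactly the prescribed table.

\medskip\noindent\emph{Parameters.}
Let $c_0\in(0,1)$ be a constant to be chosen. If the first term of $\bar b_n$ is the larger one, take $k=s-1$ and $\zeta=0$. Otherwise take $k=(s\wedge t)-1$ and $\zeta^2=c_0kL/N_\gamma$, with the sign of $\zeta$ chosen so that $\zeta(\bar\mu_1-\bar\mu_0)\le0$. In both cases put $\eta=(c_0kL/N_\beta)^{1/2}$. Then $\eta,\zeta\to0$. Since $s,t\ge2$,
\begin{equation}\label{sep0}
\eta^2\bar\Delta+\eta|\zeta|\ge c_0\bar b_n/4,\qquad \eta|\zeta|\le b_{2n}.
\end{equation}

\medskip\noindent\emph{Design.}
Among the non-intercept coordinates form $k$ blocks of size $\kappa=\lfloor(d-1)/k\rfloor\ge d/(4k)$. To generate $Z$, choose one block uniformly and fill it with independent random signs. Set all other non-intercept coordinates to zero. If $S$ contains one coordinate from each block, then $T_S=\sum_{j\in S}Z_j$ is a symmetric sign, and $E(T_ST_{S'})=|S\cap S'|/k$.

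Under $P_0$, the pair $(X,Y)$ has the prescribed table and is independent of $Z$. This law belongs to $\mathcal P_n$, and its log-odds ratio is $\bar\theta=\logit\bar\mu_1-\logit\bar\mu_0$.

\medskip\noindent\emph{Alternatives.}
For $\mu\in(0,1)$ and $|\varrho|\le1/2$, let $\varphi(\mu,\varrho)$ solve $E\Lambda(\varphi+\eta T)=\mu$, where $T$ is a sign with mean $\varrho$. Then $|\varphi-\logit\mu|\le\eta$. Put $\varrho_1=p_0\zeta$ and $\varrho_0=-p_1\zeta$, and define $P_S$ by
\[
P_S(X=1\mid Z)=p_1+p_0p_1\zeta T_S,\qquad P_S(Y=1\mid X=x,Z)=\Lambda\{\varphi(\bar\mu_x,\varrho_x)+\eta T_S\}.
\]
Under $P_S$ we have $E(T_S\mid X=x)=\varrho_x$, so the table is the prescribed one. Because $T_S$ takes two values, the logit of the propensity score is affine in $T_S$, with slope $O(|\zeta|)$. Both intercepts are $O(\log n)$. Hence Assumption~\ref{A4} holds for large $n$.

Under $P_S$ we also have $|\bar\mu_x-E\mu_x|\le|\varrho_x|\eta/4$. The two values of $\mu_1-\mu_0$ have the same sign and differ by a factor of at most $e^{2\eta}$, by \eqref{lip}. Thus $\Delta\le e^{2\eta}(\bar\Delta+\eta|\zeta|)$. By \eqref{sep0} and $sL=o(N_\beta)$, we get $b_n\le\{1+o(1)\}\bar b_n$. So $P_S\in\mathcal P_n$ for large $n$.

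\medskip\noindent\emph{Separation.}
All $P_S$ have the same log-odds ratio $\theta_1$. With $\Gamma(\mu,\varrho)=\varphi(\mu,\varrho)-\logit\mu$,
\[
\theta_1-\bar\theta=\Gamma(\bar\mu_1,\varrho_1)-\Gamma(\bar\mu_0,\varrho_0).
\]
Write $\bar w=E\Lambda'(\varphi+\eta T)$ and $A=\{\Lambda(\varphi+\eta)-\Lambda(\varphi-\eta)\}/2$. By \eqref{lip}, $\bar w\asymp\mu(1-\mu)$ and $A\asymp\eta\mu(1-\mu)$, with absolute constants when $\eta\le1$. The law of total variance gives $\mu(1-\mu)=\bar w+(1-\varrho^2)A^2$. Implicit differentiation now yields
\[
\frac{\partial\Gamma}{\partial\mu}=\frac1{\bar w}-\frac1{\mu(1-\mu)}=\frac{(1-\varrho^2)A^2}{\bar w\,\mu(1-\mu)}\asymp\eta^2,\qquad
-\frac{\partial\Gamma}{\partial\varrho}=\frac A{\bar w}\asymp\eta .
\]
We have $\varrho_1-\varrho_0=\zeta$. By the choice of the sign of $\zeta$, the changes in the two arguments move $\Gamma$ in the same direction. Hence
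\begin{equation}\label{sep}
|\theta_1-\bar\theta|\asymp\eta^2\bar\Delta+\eta|\zeta|,\qquad\text{and so}\qquad|\theta_1-\bar\theta|\ge2c\bar b_n
\end{equation}
for a constant $c>0$ depending only on $c_0$.

\medskip\noindent\emph{Indistinguishability.}
Let $\nu(X,Y)=E_S(T_S\mid X,Y)$, which does not depend on $S$. By Bayes' rule, $dP_S/dP_0=1+\nu(X,Y)T_S$. Also $\Cov_S(T_S,Y\mid X=x)=(1-\varrho_x^2)A\lesssim\eta v_x$, where $A$ is evaluated at $(\bar\mu_x,\varrho_x)$. Decomposing the variance of $\nu$ according to $X$ gives
\[
nE\nu^2=np_0p_1\zeta^2+n\sum_xp_x\frac{\Cov_S(T_S,Y\mid X=x)^2}{v_x}\lesssim N_\gamma\zeta^2+N_\beta\eta^2\le2c_0kL .
\]
Choose $c_0$ so that $nE\nu^2\le\epsilon kL/2$. Let $\bar P$ be the uniform mixture of the laws $P_S^{n}$. For independent uniform $S$ and $S'$, the overlap $|S\cap S'|$ is binomial with parameters $k$ and $1/\kappa$. Therefore
\[
1+\chi^2(\bar P,P_0^n)=E\Big(1+\frac{|S\cap S'|}kE\nu^2\Big)^n\le\Big(1+\frac{D^{\epsilon/2}}\kappa\Big)^k\le\exp\Big(\frac{4k^2D^{\epsilon/2}}d\Big)\longrightarrow1 .
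\]
In particular, $\|\bar P-P_0^n\|_{TV}\to0$.

\medskip\noindent\emph{Conclusions.}
By \eqref{sep}, the events $\{|\hat\theta-\bar\theta|<c\bar b_n\}$ and $\{|\hat\theta-\theta_1|<c\bar b_n\}$ are disjoint. Their probabilities under $P_0^n$ and $\bar P$, respectively, therefore add up to at most $1+o(1)$. This proves (i).

A uniformly valid interval contains $\theta_1$ with probability at least $1-\alpha-o(1)$ under $\bar P$, and hence under $P_0^n$. It thus contains both $\bar\theta$ and $\theta_1$ with $P_0^n$-probability at least $1-2\alpha-o(1)$. This proves (ii).

In (iii), sufficiency is Theorem~\ref{T2}(ii) with the flat prior. Conversely, suppose that \eqref{bvm} holds uniformly over $\mathcal P_n$. By \eqref{oracle}, the median $\hat q$ of the distribution satisfies $(\hat q-\theta_0)/\sigma_n\Rightarrow N(0,1)$ uniformly. Then $\bar P(\hat q\le\theta_1)\to1/2$, so $P_0^n(\hat q\le\theta_1)\to1/2$ as well. The normal limit under $P_0$ forces $\sqrt{N_\theta}\,(\theta_1-\bar\theta)\to0$. By \eqref{sep}, $\sqrt{N_\theta}\,\bar b_n\to0$.
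\end{proof}

\end{document}
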